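# The Flatness Discrepancy Alone Certifies Generalization When There Are Enough Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated learning (FL) methods try to close the gap between the sharpness seen by the clients and the sharpness of the global objective. Lee and Yoon (2024) named this gap the *flatness discrepancy* and observed that accuracy falls as it grows. Existing generalization bounds do not explain this, because they need a small sharpness or a small norm, and the discrepancy can be small when both are enormous. We prove that the discrepancy alone bounds the test error of bias-free two-layer networks. The bound holds for all widths and weights, and it allows heterogeneous clients and arbitrary labels. For leaky ReLU networks it has the $n^{-1/2}$ rate of path-norm bounds. For ReLU networks we prove a weaker polynomial bound for the exact finite-radius discrepancy. The number of clients is decisive. For leaky ReLU networks with input dimension $d$ and label skew over $k$ classes, $O(d+k)$ clients suffice. With fewer than $cd$ clients, even IID ones holding arbitrarily much data, there are interpolating networks with arbitrarily small discrepancy and almost maximal test error.

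## 1. Introduction

FL trains one model on data that remain with their owners (McMahan et al., 2017). The owners rarely share a distribution, and this heterogeneity harms the test accuracy of the aggregated model.

A successful remedy is to run sharpness-aware minimization (SAM; Foret et al., 2021) on each client (Qu et al., 2022; Caldarola et al., 2022). A client, however, measures sharpness only on its own data. Lee and Yoon (2024) defined the difference between local and global sharpness, showed that it grows with heterogeneity while accuracy drops, and designed FedGF to reduce it. Other methods have the same aim (Sun et al., 2023; Fan et al., 2024; Liu et al., 2026; Xiao et al., 2026).

This line of work rests on an unanswered question: *"What does a small flatness discrepancy guarantee about unseen data?"* It might guarantee nothing. The discrepancy only says that two numbers agree, and both may be arbitrarily large. Our answer for two-layer networks is: *"It guarantees generalization if the clients outnumber the input dimensions by a constant factor, and it need not if they are much fewer."*

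We prove four results.

1. A small discrepancy forces a leaky ReLU network to be two unrestricted neurons plus a remainder of small norm. This bounds its generalization gap (Theorem 1).
2. A polynomial version holds for ReLU networks and for the discrepancy at a finite radius (Theorem 2).
3. Both conclusions fail with $N\le cd$ clients (Theorem 3).
4. A small discrepancy is attainable, so minimizing it among interpolating networks learns every two-layer leaky ReLU teacher (Theorem 4).

## 2. Preliminaries and Motivations

### 2.1. Preliminaries of FL

**Notations:** There are $N$ clients. Client $i$ holds $m$ samples $(x_l,y_l)$, $l\in I_i$, from a distribution $\mathcal D_i$ on $\mathbb R^d\times\mathbb R$, where $d\ge2$. All $n=Nm$ samples are independent. The pooled distribution is $\mathcal D=\frac1N\sum_i\mathcal D_i$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

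**Model:** Let $\sigma(t)=\max\{t,\gamma t\}$ with $\gamma\in[0,1)$, and set $\sigma'(0)=\gamma$. A network of any finite width has weights $w=(a_j,u_j)_j$ and computes
$$f_w(x)=\sum_j a_j\,\sigma(u_j^\top x).$$
The local and global objectives are
$$F_i(w)=\frac1{2m}\sum_{l\in I_i}(f_w(x_l)-y_l)^2,\qquad F=\frac1N\sum_iF_i.$$

**Test error:** Put $\mathcal L(f)=\mathbb E_{\mathcal D}\min\{1,|f(x)-y|\}$, and let $\hat{\mathcal L}(f)$ be its average over the $n$ samples. For labels $\pm1$, $\mathcal L$ is an upper bound on the classification error.

### 2.2. Preliminaries of the Flatness Discrepancy

We evaluate the discrepancy of Lee and Yoon (2024, Definition 1) when all clients hold the same model. This is the situation after each broadcast.

**Definition 1.** *Let $F_\rho(w)=\max_{\|\delta\|\le\rho}F(w+\delta)$. The discrepancy at radius $\rho$ is*
$$\Delta_\rho(w)=\frac1N\sum_i\max_{\|\delta\|\le\rho}F_i(w+\delta)-F_\rho(w).$$
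*Let $J$ be the Jacobian of the $n$ training outputs, and let $J_i$ be the rows of client $i$. With $H_i=J_i^\top J_i/m$ and $H=J^\top J/n$, the second-order discrepancy is*
$$\Delta(w)=\frac1N\sum_i\lambda_{\max}(H_i)-\lambda_{\max}(H)=\frac1n\Big(\sum_i\|J_i\|^2-\|J\|^2\Big).$$

Both quantities are nonnegative. If $F(w)=0$ and no training pre-activation is zero, then $H_i$ and $H$ are the Hessians, and $\Delta_\rho=\frac{\rho^2}2\Delta+O(\rho^3)$.

### 2.3. Motivations: Agreement Without Flatness

Append an idle neuron $(0,tv)$ to a leaky ReLU network and let $t\to\infty$. The predictions do not change. The weight norm, the Hessian trace, and the local and global sharpness all diverge. The discrepancy, in contrast, has a finite limit (Lemma 1). A bound in terms of $\Delta$ therefore cannot be obtained by first bounding one of these familiar quantities.

## 3. Related Work

### 3.1. Local and Global Flatness in FL

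FedSMOO (Sun et al., 2023), FedLESAM (Fan et al., 2024), FedGF (Lee and Yoon, 2024) and FedNSAM (Liu et al., 2026) move local perturbations toward a global one. Lee and Yoon bound the discrepancy from above by heterogeneity and model divergence. Xiao et al. (2026) bound a related dispersion of local sharpness. To our knowledge, no earlier result bounds the test error by such a quantity alone.

### 3.2. Flatness and Generalization

**Positive results:** The bound of Foret et al. (2021) uses the sharpness, the weight norm and the parameter count. Minimizers of the Hessian trace generalize in low-rank recovery (Ding et al., 2024) and in bias-free two-layer ReLU networks (Wen et al., 2023), which is the closest earlier result. Vardhan et al. (2026) study the flattest homogeneous networks for multi-index targets. Qiao et al. (2024) and Liang et al. (2025) give bounds under a constraint on $\lambda_{\max}$.

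**Obstacles:** Rescaling makes a good network arbitrarily sharp (Dinh et al., 2017). With biases, ReLU networks of minimal trace can memorize (Wen et al., 2023).

**Borrowed ideas:** Lemma 1(a) is a form of the block eigenvalue inequality behind Hoffman's (1970) chromatic bound. Testing the Jacobian against the all-ones vector follows Mulayoff et al. (2021). Lemma 2 is in the spirit of the small-ball method (Mendelson, 2015).

## 4. Proposed Certificate

### 4.1. The Certificate and the Selection Rule

Our certificate is the number $m\Delta(w)/\sqrt n$. It can be computed from the training inputs, and its validity does not depend on how $w$ was trained. It also suggests a selection rule:
$$\text{choose }\hat w\text{ with }F(\hat w)=0\text{ and }m\Delta(\hat w)\le1+\inf_{F(w)=0}m\Delta(w).\tag{1}$$
The infimum ranges over all widths.

### 4.2. Why the Number of Clients Matters

Let $z$ be the change in the outputs under the worst global perturbation. If $\Delta$ is small, no client can improve much on this perturbation. Each neuron with a large $u_j$ must then have nearly the same regression coefficient on $z$ at every client.

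This imposes $N-1$ equations on a vector in $\mathbb R^d$. For $N\gg d$, we show that their approximate solutions cluster around at most two rays. For $N\ll d$, the exact solutions contain long curves, and neurons along such a curve can overfit at no cost.

### 4.3. Comparison to the Existing Bounds

Treating each sample as a client gives $m=1$ and $\Delta=\operatorname{tr}H-\lambda_{\max}(H)$. Theorem 1 then bounds the gap by
$$C\,\frac{\operatorname{tr}H-\lambda_{\max}(H)}{\sqrt n}+C\sqrt{\frac{d\log n}{n}}.$$
So this special case already gives a trace bound with the top eigenvalue removed. For general $m$, the discrepancy behaves differently from the trace: trace bounds do not depend on $N$, whereas Theorem 3 shows that a bound in $\Delta$ must.

## 5. Theoretical Analysis

Below, $c,C>0$ depend only on $\gamma$ and on the constant $K$ in the first assumption.

**Assumption 1.** *(Pooled inputs) Under $\mathcal D$, the input $x$ is centered. For every unit vector $v$, the variable $v^\top x$ has density at most $K$ and satisfies $\mathbb E\exp((v^\top x)^2/K^2)\le2$.*

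**Assumption 2.** *(Number of clients) Let $k$ be the dimension of the linear span of the clients' input distributions, and let $N_0=d+\min\{k,md\}$. Then $N\ge CN_0$ for a sufficiently large $C$.*

Assumption 1 concerns only the mixture, so clients may have disjoint supports. IID clients have $k=1$. Under label skew with any class proportions, $k$ is at most the number of classes. If $N\ge2Cmd$, the heterogeneity is unrestricted.

### 5.1. Generalization Analysis

**Theorem 1.** *Let $\gamma\in(0,1)$. Under Assumptions 1 and 2, the following holds with probability at least $1-4e^{-d}$, simultaneously for all widths and all $w$. There are unit vectors $v_+,v_-$, depending on $w$, such that*
$$\sum_j\Big(d\,a_j^2+\min_\pm\big\|u_j-\|u_j\|v_\pm\big\|^2\Big)\le C\,m\Delta(w).\tag{2}$$
*Moreover,*
$$|\mathcal L(f_w)-\hat{\mathcal L}(f_w)|\le C\,\frac{m\Delta(w)}{\sqrt n}+C\sqrt{\frac{d\log n}{n}}.\tag{3}$$

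**Remark 1.** ***(No norm, sharpness or width appears)*** The lengths of the $u_j$ along $v_\pm$ are unrestricted. Eq. (3) thus covers networks of arbitrarily large sharpness and path norm.

**Theorem 2.** *Let $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. Suppose that Assumption 1 holds, the pooled input distribution is rotation invariant, and $N\ge C(d/\varepsilon)^{24}N_0$. With probability at least $1-4e^{-d}$, for all widths, all $w$ with $F(w)=0$, and all $\rho>0$,*
$$\mathcal L(f_w)\le C\varepsilon+C\Big(\frac d\varepsilon\Big)^{14}\frac{m\Delta_\rho(w)}{\rho^2\sqrt n}+C\sqrt{\frac{d\,(\log n+F_\rho(w))}{n}}.\tag{4}$$

**Remark 2.** ***(ReLU and the exact discrepancy)*** Theorem 2 needs no differentiability. The term $F_\rho(w)$ only limits the radius: it tends to zero with $\rho$, however sharp the network is. We have not optimized the exponents.

### 5.2. Necessity of Many Clients

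**Theorem 3.** *Let $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$. Let all clients draw $x\sim\mathcal N(0,I_d)$ with $y=\sigma(e_1^\top x)$. There is $c_\varepsilon>0$ such that the following holds if $N\le c_\varepsilon d$ and $m$ is sufficiently large. With probability at least $1-\varepsilon$, for every $\eta>0$ some network $w$ with no zero training pre-activation satisfies*
$$F(w)=0,\qquad\Delta(w)\le\eta,\qquad\mathcal L(f_w)\ge1-\varepsilon.$$

**Remark 3.** ***(Samples cannot replace clients)*** For leaky ReLU networks and IID Gaussian inputs, Theorems 1 and 3 place the threshold at $N=\Theta(d)$. Below it, more data per client do not help.

### 5.3. Attainability of a Small Discrepancy

**Theorem 4.** *Let $\gamma\in(0,1)$ and let Assumption 1 hold. Fix a network $f^*$ with path norm $B=\sum_j|a_j|\|u_j\|$. Then*
$$\mathbb E\inf_{f_w=f^*}m\Delta(w)\le\begin{cases}C\sqrt d\,B&\text{for IID clients,}\\ Cm\sqrt d\,B&\text{for arbitrary clients.}\end{cases}$$

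**Remark 4.** ***(Minimizing the discrepancy is a learning rule)*** Suppose that $y=f^*(x)$ and Assumption 2 holds. For IID clients, Theorems 1 and 4 show that rule (1) satisfies
$$\mathbb E\,\mathcal L(f_{\hat w})\le C\big(B+\sqrt{\log n}\big)\sqrt{d/n}+4e^{-d}.$$
The term $B\sqrt{d/n}$ is the classical path-norm rate (Neyshabur et al., 2015). For heterogeneous clients the same bound holds with $mB$ in place of $B$.

All proofs are in Appendix A.

## 6. Scope of the Results

The theorems concern bias-free two-layer networks and synchronized models. They do not show that FedGF, or any efficient algorithm, solves (1). The CIFAR experiments of Lee and Yoon use deeper networks and $N=100<d$, so they are outside our guarantee. We do not know whether the term $\min\{k,md\}$ is necessary, or whether $O(d)$ IID clients suffice for ReLU networks.

## 7. Conclusion

The flatness discrepancy was introduced as a symptom of heterogeneity. In two-layer networks it is also a complexity measure: when many clients agree with the server about the sharpness of a model that fits the data, the model generalizes, even if it is very sharp. The number of clients must be at least proportional to the input dimension.

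## A. Proofs

### A.1. Notation and Standard Tools

Write $\sigma_u(x)=\sigma(u^\top x)$. We identify a function with its vector of training values, and set
$$\langle g,g'\rangle_i=\sum_{l\in I_i}g(x_l)g'(x_l),\qquad\|g\|_i^2=\langle g,g\rangle_i,\qquad\|g\|_X^2=\sum_i\|g\|_i^2.$$
For functions of one input, $\mathbb E$ and $\mathbb E_i$ are expectations under $\mathcal D$ and $\mathcal D_i$. The variables $\epsilon_l$ are independent uniform signs.

We use the following known facts. For (T1)–(T4), see Ledoux and Talagrand (1991) and van der Vaart and Wellner (1996).

- **(T1) Symmetrization and contraction.** Let $p\ge1$. For independent processes $Z_l$, the $L^p$ norm of $\sup|\sum(Z_l-\mathbb EZ_l)|$ is at most twice that of $\sup|\sum\epsilon_lZ_l|$. Composing each $Z_l$ with a 1-Lipschitz map that fixes $0$ increases the latter norm by a factor of at most 2.
- **(T2) Dudley's bound and bounded differences.** If functions $\phi$ with $|\phi|\le1$ form a class of pseudo-dimension at most $D$, then $\sup_\phi|\sum\epsilon_lt_l\phi(x_l)|$ has mean at most $C\sqrt D\|t\|$. It is sub-Gaussian about its mean with variance proxy $\|t\|^2$.
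- **(T3) Marcinkiewicz–Zygmund.** For centered IID variables, $\mathbb E|Z_1+\dots+Z_m|\ge c\sqrt m\,\mathbb E|Z_1|$.
- **(T4) Functional central limit theorem.** If $h_u(x)$ is Lipschitz in $u$ over a compact Euclidean set, with a square-integrable Lipschitz constant and envelope, its empirical process converges weakly in the uniform norm to a continuous Gaussian process.
- **(T5) Browder (1960).** Let $Q\subset\mathbb R^N$ be compact and convex, and let $\Psi:[0,t_0]\times Q\to Q$ be continuous. Then $\{(t,v):\Psi(t,v)=v\}$ contains a connected set that meets both $t=0$ and $t=t_0$.

Let $\mathcal G$ consist of the functions $x\mapsto\sigma'(u^\top x)\,v^\top x$ with $u\in\mathbb R^d$ and $\|v\|\le1$. Let $\mathcal Z$ be the set of their mixtures. It is convex and symmetric. Each $g\in\mathcal Z$ satisfies $|g(x)|\le\|x\|$ and $\mathbb Eg^4\le C$. We have $\sigma_u\in\|u\|\mathcal G$, and integration along a segment gives
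$$\sigma_u-\sigma_{u'}\in\|u-u'\|\,\mathcal Z.\tag{5}$$

For $z\in\mathcal Z$, an event $A$, and unit vectors $v,v'$,
$$\mathbb E\big[|z|\mathbf 1_A\min\{|v^\top x|,|v'^\top x|\}\big]\ge c\,(\mathbb E|z|\mathbf 1_A)^3.\tag{6}$$
Indeed, the density bound and Cauchy–Schwarz make the left side at least $t(\mathbb E|z|\mathbf 1_A-C\sqrt t)$ for every $t>0$. Optimizing $t$ gives (6).

### A.2. Four Lemmas

Given $z$ with $\|z\|_X>0$, define $\Phi:\mathbb R^n\to\mathbb R^N$, a unit vector $b\in\mathbb R^N$, and a projection $\Pi$ by
$$(\Phi g)_i=\frac{\langle z,g\rangle_i}{\|z\|_i},\qquad b_i=\frac{\|z\|_i}{\|z\|_X},\qquad\Pi=I-bb^\top.$$
Row $i$ of $\Phi$ is zero if $\|z\|_i=0$.

**Lemma 1.** *(a) If $z$ is a multiple of a top left singular vector of $J$, then $n\Delta(w)\ge\|\Pi\Phi J\|_F^2$.*

*(b) Let $z=\sigma_v$, with $\|z\|_i>0$ for all $i$. If $w^t$ is $w$ with the neuron $(0,tv)$ appended, then $n\Delta(w^t)\to\|\Pi\Phi J\|_F^2$ as $t\to\infty$.*

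*Proof.* Since $\Phi^\top b=z/\|z\|_X$,
$$\|\Pi\Phi J\|_F^2=\|\Phi J\|_F^2-\|J^\top z\|^2/\|z\|_X^2.$$
Row $i$ of $\Phi J$ has norm at most $\|J_i\|$. In case (a), the last term equals $\|J\|^2$, which proves the claim.

In case (b), the only new nonzero column of the Jacobian is $tz$. First-order eigenvalue perturbation gives
$$\lambda_{\max}(t^2zz^\top+JJ^\top)=t^2\|z\|_X^2+\|J^\top z\|^2/\|z\|_X^2+o(1).$$
The same expansion holds on each client, and the $t^2$ terms cancel. ∎

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-2e^{-d}$, every $h=gg'$ with $g\in\mathcal Z$ and $g'\in\mathcal Z\cup\{1\}$ satisfies*
$$\Big|\frac1n\sum_lh(x_l)-\mathbb Eh\Big|\le C\sqrt{d/n},\tag{7}$$
$$\sum_i\Big|\sum_{l\in I_i}h(x_l)\Big|\ge N\sqrt m\,\Big(c\,\mathbb E|h|-C(N_0/N)^{1/4}\Big).\tag{8}$$

*Proof.* **Step 1: a Rademacher bound.** Let $R=\sup_h|\sum_l\epsilon_lh(x_l)|$. We claim that
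$$\|R\|_{L^d}\le C\sqrt{nd}.\tag{9}$$
The function $\sigma'$ is a convex combination of $1$ and a step function. By bilinearity, it therefore suffices to consider $h=\mathbf 1_A\,t$. Here $A$ is an intersection of at most two halfspaces, and $t(x)$ is $v^\top x$ or $(v^\top x)(v'^\top x)$. At the cost of a factor 2, the vectors $v,v'$ range over a $1/4$-net of the sphere, of size at most $9^d$.

Fix $t$, put $\lambda=\sqrt{d/n}$, and let $R_t$ be the supremum over $A$. Bound the terms with $\lambda|t(x_l)|>1$ by their absolute values, and apply (T2) to the others. This gives
$$\mathbb E_\epsilon e^{2\lambda R_t}\le\exp\Big(Cd+\sum_l\psi(x_l)\Big),\qquad\psi=C\min\{\lambda|t|,\lambda^2t^2\}.$$
By independence and the AM–GM inequality,
$$\mathbb E\exp\sum_l\psi(x_l)=\prod_i(\mathbb E_ie^\psi)^m\le(\mathbb Ee^\psi)^n\le e^{Cn\lambda^2}=e^{Cd}.$$
Here we used $e^\psi\le1+C\lambda^2t^2e^{C\lambda|t|}$, Assumption 1, and the smallness of $\lambda$. Summing over the net gives $\mathbb Ee^{\lambda R}\le e^{Cd}$. Since $(\lambda R/d)^d\le e^{\lambda R}$, (9) follows. Now (T1) and Markov's inequality give (7) with probability at least $1-e^{-d}$.

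**Step 2: the expected client sums.** Write $\sum_{l\in I_i}h(x_l)=\mu_i+Z_i$ with $\mu_i=m\mathbb E_ih$. Put $\tau=(N/N_0)^{1/4}$ and $T=\tau\sqrt m$. Let $\tilde\mu_i$ be $\mu_i$ clipped to $[-T,T]$. Clipping is odd and 1-Lipschitz, so
$$|\mu_i+Z_i|\ge Q_i:=|\tilde\mu_i+Z_i|-(|Z_i|-T)_+.$$
We have $\mathbb E|\tilde\mu_i+Z_i|\ge\max\{|\tilde\mu_i|,\frac12\mathbb E|Z_i|\}$. Moreover,
$$|\tilde\mu_i|\ge\sqrt m\,(|\mathbb E_ih|-\mathbb E_ih^2/\tau),\qquad\mathbb E|Z_i|\ge c\sqrt m\,\mathbb E_i|h-\mathbb E_ih|,$$
where the second bound is (T3). Also $\mathbb E(|Z_i|-T)_+\le\mathbb EZ_i^2/T\le\sqrt m\,\mathbb E_ih^2/\tau$. Summing over $i$ and using $\mathbb Eh^2\le C$ gives
$$\sum_i\mathbb EQ_i\ge N\sqrt m\,(c\,\mathbb E|h|-C/\tau).$$

**Step 3: uniformity.** By (T1), applied across clients, the $L^d$ norm of $\sup_h|\sum_i(Q_i-\mathbb EQ_i)|$ is at most
$$C\Big\|\sup_h\Big|\sum_i\epsilon_iZ_i\Big|\Big\|_{L^d}+C\Big\|\sup_h\Big|\sum_i\epsilon_i\tilde\mu_i\Big|\Big\|_{L^d}.$$
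Symmetrizing the individual samples bounds the first norm by $2\|R\|_{L^d}$. We bound the second norm in two ways.

- The vectors $(\mu_i)_i$ lie in a fixed $k$-dimensional subspace. Their clipped versions have pseudo-dimension at most $k$, so (T2) gives the bound $CT\sqrt{N(k+d)}$.
- Alternatively, remove the clipping by (T1), and use Jensen's inequality to replace $\mathbb E_ih$ by the value of $h$ at one sample from $\mathcal D_i$. Then (9), with one sample per client, gives the bound $Cm\sqrt{Nd}$.

The total is thus at most $C\tau\sqrt{mNN_0}=CN\sqrt m/\tau$. Markov's inequality proves (8). ∎

We record two consequences of (7). Since $\mathbb E\sigma_u=\frac{1-\gamma}2\mathbb E|u^\top x|\ge c\|u\|$,
$$\frac1n\sum_l\sigma_u(x_l)\ge c\|u\|\quad\text{for all }u.\tag{10}$$
Every $z\in\mathcal Z$ has $\|z\|_X^2\le Cn$. By (7), Hölder's inequality and $\mathbb Ez^4\le C$,
$$\|z\|_X^2\ge cn\ \Longrightarrow\ \mathbb E|z|\ge c'.\tag{11}$$

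Let $\mathcal P$ be the class of sums of three arbitrary real multiples of members of $\mathcal G$.

**Lemma 3.** *With probability at least $1-e^{-d}$, for all $B\ge0$, $p\in\mathcal P$ and $g\in B\mathcal Z$,*
$$|\mathcal L(p+g)-\hat{\mathcal L}(p+g)|\le C\big(B+\sqrt{\log n}\big)\sqrt{d/n}.$$

*Proof.* It suffices to treat integers $1\le B\le n$. The subgraph of $p\in\mathcal P$ is a Boolean combination of boundedly many halfspaces, so $\mathcal P$ has pseudo-dimension at most $Cd$.

Condition on the data and put $M=\max_l\|x_l\|$. Clipping $p(x_l)-y_l$ to $[-BM-1,BM+1]$ does not change the loss of $p+g$. Round the clipped values to multiples of $1/n$. By Sauer's lemma, at most $(Cn^2(BM+1))^{Cd}$ vectors result.

For each such vector, (T1) bounds the expected Rademacher supremum of the loss over $g$ by $2B\,\mathbb E_\epsilon R+\sqrt n$. The loss lies in $[0,1]$, so maximizing over the vectors adds at most $C\sqrt{nd\log(nBM+n)}$.

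Now average over the data, using (9) and $\mathbb EM\le C\sqrt{nd}$. Symmetrization, the bounded differences inequality and a union bound over $B$ finish the proof. ∎

**Lemma 4.** *Let $\phi:\mathbb R^d\to\mathbb R^N$ be positively homogeneous, and let $|\cdot|_*$ be a norm on $\mathbb R^N$. Let $u$ be a unit vector with $|\phi(u)-\phi(u')|_*\ge\ell\|u-u'\|$ for all $\|u'\|\le1$, and let $v$ be another such unit vector. For every $\beta\in\mathbb R^N$ and all reals $t,t'$ with $tt'\ge0$,*
$$\|u-v\|\le\frac2\ell\big(|\phi(u)-t\beta|_*+|\phi(v)-t'\beta|_*\big).$$

*Proof.* By symmetry, assume $t=st'$ with $s\in[0,1]$. Then $\ell\|u-sv\|\le|\phi(u)-s\phi(v)|_*$, which is at most the bracket. Also $1-s\le\|u-sv\|$, so $\|u-v\|\le2\|u-sv\|$. ∎

### A.3. Proof of Theorem 1

Work on the events of Lemmas 2 and 3, and assume $w\ne0$.

**Step 1: the worst perturbation is a simple function.** Multiply the output-weight columns of $J$ by the all-ones vector. By (10), $\|J\|^2\ge cn\sum_j\|u_j\|^2$.

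Next, moving each $u_j$ in the direction $a_je_1$ changes output $l$ at a rate of magnitude at least $\gamma\|a\|^2|e_1^\top x_l|$. By (10), $\sum_l(e_1^\top x_l)^2\ge cn$, so $\|J\|^2\ge cn\|a\|^2$. Together these give $\|J\|^2\ge cn\|w\|^2$.

Let $(\dot a_j,\dot u_j)_j$ be a top right singular vector of unit length, and define
$$z(x)=\frac1{\|w\|}\sum_j\big(\dot a_j\sigma_{u_j}(x)+a_j\sigma'(u_j^\top x)\,\dot u_j^\top x\big).$$
By Cauchy–Schwarz, $\sum_j(|\dot a_j|\|u_j\|+|a_j|\|\dot u_j\|)\le\|w\|$. Hence $z\in\mathcal Z$, however large $w$ is. Also $\|z\|_X^2=\|J\|^2/\|w\|^2\ge cn$, so $\mathbb E|z|\ge c$ by (11).

**Step 2: the clients distinguish neurons.** Suppose that $g\in\|v\|\mathcal Z$ and $|g(x)|\ge\gamma|v^\top x|$ for all $x$. Then (6) gives $\mathbb E|zg|\ge c\|v\|$. By Cauchy–Schwarz, (8) and Assumption 2,
$$\|\Phi g\|\ge\frac{\sum_i|\langle z,g\rangle_i|}{\|z\|_X}\ge c\sqrt N\,\|v\|.\tag{12}$$
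This applies to $g=\sigma'(u^\top x)v^\top x$. By (5), it also applies to $g=\sigma_u-\sigma_{u'}$ with $v=u-u'$.

**Step 3: the two kinds of columns.** By (12), the $N\times d$ block of $\Phi J$ that belongs to $u_j$ has all $d$ singular values at least $c\sqrt N|a_j|$. Multiplying by $\Pi$ changes the block by a matrix of rank at most one. The block therefore contributes at least $cN(d-1)a_j^2$ to $\|\Pi\Phi J\|_F^2$.

The column that belongs to $a_j$ contributes $\|\Pi\phi(u_j)\|^2$, where $\phi(u)=\Phi\sigma_u$. Let $v_\pm$ minimize $\|\Pi\phi(v)\|$ over the unit vectors with $\pm b^\top\phi(v)\ge0$, and choose it arbitrarily if this set is empty. Apply Lemma 4 with $\beta=b$ and $\ell=c\sqrt N$. For every unit vector $u$, it gives
$$\min_\pm\|u-v_\pm\|\le C\|\Pi\phi(u)\|/\sqrt N.$$
Homogeneity of $\phi$ and Lemma 1(a) now yield (2).

**Step 4: generalization.** Replace each $u_j$ by the nearer of the vectors $\|u_j\|v_\pm$, and let $r_j$ be the distance moved. The resulting network $p$ belongs to $\mathcal P$. By (5), $f_w-p\in B\mathcal Z$ with
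$$B=\sum_j|a_j|r_j\le\frac1{2\sqrt d}\sum_j(da_j^2+r_j^2)\le\frac{Cm\Delta(w)}{\sqrt d}.$$
Lemma 3 gives (3). ∎

### A.4. Proof of Theorem 2

Work on the same events. Put $\theta=\varepsilon/\sqrt d$ and $S=\|w\|+\rho$. A *cap* is the set of unit vectors within distance $\theta$ of a given unit vector. Let $\delta^*$ attain $F_\rho(w)$, and write $\tilde w=w+\delta^*=(\tilde a_j,\tilde u_j)_j$.

**Step 1: the worst perturbation.** Let $z=(f_{\tilde w}-f_w)/(\rho S)$. Neuron $j$ contributes
$$(\tilde a_j-a_j)\sigma_{\tilde u_j}+a_j(\sigma_{\tilde u_j}-\sigma_{u_j})$$
to the numerator. Hence $z\in\mathcal Z$, by (5) and Cauchy–Schwarz.

Consider three perturbations of norm $\rho$:

- increase each $a_j$ in proportion to $\|u_j\|$;
- lengthen $u_j$ in proportion to $|a_j|$, using only the sign class of output weights with the larger norm;
- increase both $|a_1|$ and $\|u_1\|$ by $\rho/\sqrt2$.

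By (10), they change the mean training output by at least $c\rho(\sum_j\|u_j\|^2)^{1/2}$, $c\rho\|a\|$ and $c\rho^2$ in absolute value, respectively. Since $F(w)=0$, we get $F_\rho(w)\ge c\rho^2S^2$, that is, $\|z\|_X^2\ge cn$. Therefore
$$\mathbb E|z|\ge c,\qquad\rho S\le C\sqrt{F_\rho(w)}.\tag{13}$$

**Step 2: silent directions lie in one cap.** Call a unit vector $u$ *silent* if $\mathbb E|z|\mathbf 1\{u^\top x>0\}\le\eta$, where $\eta=c_1\theta^2$ and $c_1$ is small.

Every member of $\mathcal Z$ has a linear odd part, so $z(x)-z(-x)=q^\top x$ almost surely for some $q$. If a silent vector exists, symmetry of the inputs gives $\mathbb E|z|\le2\eta+\mathbb E|q^\top x|$. Hence $\|q\|\ge c$.

Let $u,u'$ be silent and put $\Omega=\{(u^\top x)(u'^\top x)<0\}$. This set is symmetric and is covered by the two positive halfspaces. Together with the density bound, this gives
$$c\Pr(\Omega)^2\le\mathbb E|q^\top x|\mathbf 1_\Omega\le2\,\mathbb E|z|\mathbf 1_\Omega\le4\eta.$$
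Rotation invariance gives $\Pr(\Omega)\ge\|u-u'\|/\pi$. Thus $\|u-u'\|\le\theta$.

**Step 3: the other directions.** Put $Y(u)=(\langle z,\sigma_u\rangle_i)_i\in\mathbb R^N$. Let $u$ be a nonsilent unit vector, let $\|u'\|\le1$, and let $v$ be the direction of $u-u'$. Then
$$|\sigma_u-\sigma_{u'}|\ge\tfrac12\|u-u'\|\,\mathbf 1\{u^\top x>0\}\min\{|u^\top x|,|v^\top x|\}.$$
By (5), (6), (8) and the hypothesis on $N$,
$$\|Y(u)-Y(u')\|_1\ge c\,\theta^6N\sqrt m\,\|u-u'\|.$$
Apply Lemma 4 separately to $t\ge0$ and $t\le0$. For every $\beta\in\mathbb R^N$, it gives two caps outside which every nonsilent unit vector $u$ satisfies
$$\min_t\|Y(u)-t\beta\|_1\ge c\,\theta^7N\sqrt m.\tag{14}$$

**Step 4: scattered neurons create discrepancy.** Give neuron $j$ of $\tilde w$ the mass $\alpha_j=|\tilde a_j|\|\tilde u_j\|$, placed at its direction $\hat u_j$. In this step, consider only nonsilent neurons of positive mass.

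*Claim.* Suppose that $0\le\pi_j\le\alpha_j$, that $\sum_j\pi_j=3T$, and that each cap has $\pi$-mass at most $T$. Then
$$T\le T_0:=Cd\,\theta^{-14}\,m\Delta_\rho(w)/\rho^2.$$

To prove this, let $s=c_2\rho\theta^7/(Sd\sqrt m)$ with $c_2$ small, so that $s\le\rho/S\le1$. Given numbers $\omega_j\in[-1,1]$, multiply whichever of $\tilde a_j$ and $\tilde u_j$ has the smaller norm by
$$1+s\,\omega_j\operatorname{sign}(\tilde a_j)\,\pi_j/\alpha_j\ \ge0.$$
Call the resulting change of weights $\xi(\omega)$. It adds $s\sum_j\pi_j\omega_j\sigma_{\hat u_j}$ to the network. Since $3T\le\sum_j\alpha_j\le S^2$,
$$\|\xi(\omega)\|^2\le3Ts^2\le\rho^2.$$
Also $\langle\xi(\omega),\delta^*\rangle=s\sum_j\pi_j\omega_jt_j$ for some numbers $t_j$ that do not depend on $\omega$.

By linear programming duality, for each client $i$ there are $\omega^i$ and $\beta_i$ such that $\xi(\omega^i)\perp\delta^*$ and
$$\sum_j\pi_j\omega^i_jY_i(\hat u_j)=\sum_j\pi_j|Y_i(\hat u_j)-t_j\beta_i|.$$
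At least $T$ of the $\pi$-mass lies outside any two caps. By (14), the sum of these quantities over $i$ is at least $cT\theta^7N\sqrt m$.

The residual at $\tilde w$ is $\rho Sz$. Expanding the squares therefore gives
$$\sum_i2m\big[F_i(\tilde w+\xi(\omega^i))-F_i(\tilde w)\big]\ge c\,\rho Ss\,T\theta^7N\sqrt m.$$

By orthogonality, each $\delta^*+\xi(\omega^i)$ is within $3Ts^2/(2\rho)$ of the ball of radius $\rho$. On the ball of radius $2\rho$, the map $\delta\mapsto f_{w+\delta}(x)$ is $2S\|x\|$-Lipschitz. Hence $2mF_i(w+\cdot)$ has Lipschitz constant at most $16\rho S^2\sum_{l\in I_i}\|x_l\|^2$ there. Moreover, $\sum_l\|x_l\|^2\le Cnd$ by (7), because $v^\top x=(\sigma_v-\sigma_{-v})/(1+\gamma)$.

Projecting each client's perturbation back to the ball of radius $\rho$, we obtain
$$2n\Delta_\rho(w)\ge c\,\rho Ss\,T\theta^7N\sqrt m-CS^2nd\,Ts^2\ge c\,\rho^2T\theta^{14}N/d.$$
This proves the claim.

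**Step 5: almost all mass is near three directions.** Take $T=T_0+1$. Call a cap *heavy* if its nonsilent mass is at least $T$.

There cannot be three heavy caps whose centers are pairwise more than $4\theta$ apart. Otherwise, taking mass $T$ from each would contradict the claim. So all heavy caps lie within $5\theta$ of two unit vectors $v_1,v_2$.

The nonsilent mass farther from $v_1,v_2$ puts less than $T$ in every cap. By the claim, its total is less than $3T$. Let $v_3$ be the center of the cap from Step 2. Apart from mass at most $3T$, every neuron of $\tilde w$ points within $5\theta$ of $v_1$, $v_2$ or $v_3$.

**Step 6: generalization.** Let $E=\{x:\min_{r\le3}|v_r^\top x|\le5\theta\|x\|\}$. Outside $E$, a neuron pointing within $5\theta$ of $v_r$ has the same activation state as $v_r$. So, outside $E$,
$$f_w=f_{\tilde w}-\rho Sz=p+g,\qquad p\in\mathcal P,\quad g\in(3T+\rho S)\mathcal Z.$$
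Rotation invariance gives $\Pr(E)\le C\theta\sqrt d=C\varepsilon$. The possible sets $E$ form a class of VC dimension at most $Cd$. With probability at least $1-e^{-d}$, they all have empirical mass at most $C\varepsilon+C\sqrt{d/n}$.

Since $\hat{\mathcal L}(f_w)=0$, Lemma 3 gives
$$\mathcal L(f_w)\le C\varepsilon+C\big(T_0+\rho S+\sqrt{\log n}\big)\sqrt{d/n}.$$
Now use (13) and $d^{3/2}\theta^{-14}\le(d/\varepsilon)^{14}$ to obtain (4). ∎

### A.5. Proof of Theorem 3

Let $z=\sigma_{e_1}$. With probability tending to one as $m\to\infty$, all $\|z\|_i$ are positive. Call $u$ *free* if $\Pi\Phi\sigma_u=0$. Equivalently, $\langle z,\sigma_u\rangle_i/\|z\|_i^2$ does not depend on $i$.

**Step 1: a long connected set of free vectors.** Put $t_0=\pi(1-\varepsilon/4)$ and $r=\varepsilon/4$. Consider
$$u=(\cos t,\sin t,v),\qquad t\in[0,t_0],\quad v\in\mathbb R^{d-2},\quad\|v\|\le r.$$
Define
$$h_u=z\Big(\sigma_u-\frac{\mathbb Ez\sigma_u}{\mathbb Ez^2}\,z\Big),\qquad G_i^m(u)=\frac1{\sqrt m}\sum_{l\in I_i}h_u(x_l).$$
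Every zero of $G^m$ is free, and $\mathbb Eh_u=0$. By (T4), $G^m$ converges weakly to $G=(W_i(h_u))_i$. Here the $W_i$ are independent centered Gaussian processes with covariance $\mathbb E[hh']$.

Let $\Xi$ be the $N\times(d-2)$ matrix with entries
$$\Xi_{is}=W_i(z\,e_{s+2}^\top x)/(\mathbb Ez^2)^{1/2}.$$
These entries are independent standard Gaussians. Gaussian integration by parts shows that $G_i(u)$ and $\Xi_{is}$ have covariance $\kappa(u)v_s$, where
$$\kappa(u)=\mathbb E[z^2\sigma'(u^\top x)]/(\mathbb Ez^2)^{1/2}.$$
This is a positive continuous function of $(t,\|v\|)$ that does not depend on $d$. So $\kappa(u)\ge\kappa_\varepsilon>0$.

The process $G'(u)=G(u)-\kappa(u)\Xi v$ is therefore independent of $\Xi$. Its coordinates are independent. They have variance at most $C$, and increment variance at most $\mathbb E(h_u-h_{u'})^2\le C\|u-u'\|^2$.

Condition on $\Xi$ and restrict $v$ to its $N$-dimensional row space $V$. The Gaussian process $(\omega,u)\mapsto\langle\omega,G'(u)\rangle$, with $\|\omega\|\le1$, has $C$-Lipschitz increments on a bounded set of dimension at most $2N+2$. By the Sudakov–Fernique inequality, $\mathbb E\sup\|G'(u)\|\le C\sqrt N$.

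Let $N\le c_\varepsilon d$ with $c_\varepsilon$ small. We use Markov's inequality and the standard lower bound on the least singular value of a Gaussian matrix. With probability at least $1-\varepsilon/2$, they give
$$\sup\|G'\|\le C\sqrt N/\varepsilon,\qquad\|\Xi v\|\ge\tfrac12\sqrt d\,\|v\|\quad\text{for }v\in V.$$
Consequently,
$$\langle\Xi v,G(u)\rangle>0\quad\text{for all }t\in[0,t_0]\text{ and }v\in V\text{ with }\|v\|=r.\tag{15}$$

The continuous maps that satisfy (15) for some rank-$N$ matrix $\Xi$ form an open set in the uniform norm. By the portmanteau theorem, $G^m$ belongs to this set with probability at least $1-3\varepsilon/4$ for large $m$.

Fix such a $\Xi$ for $G^m$. Let $\Psi(t,v)$ be the projection of $v-\Xi^\top G^m(u)$ onto the ball of radius $r$ in $V$. By (15), the fixed points of $\Psi$ are interior, so they are zeros of $G^m$. Thus (T5) gives a connected set $\Gamma$ of nonzero free vectors that meets $t=0$ and $t=t_0$. It contains two vectors at an angle of at least $t_0-2r\ge\pi(1-\varepsilon/2)$.

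**Step 2: a function that the data cannot see.** The hyperplanes $x_l^\perp$ cut $\mathbb R^d$ into finitely many open cones. On the closure of each cone, the training values of $\sigma_u$ are linear in $u$.

Since $\Gamma$ is connected, the two vectors just found are joined by a chain $u_0,\dots,u_L$ in $\Gamma$ whose consecutive members share a closed cone. Set
$$g=\sum_{s=1}^L\big(\sigma_{u_{s-1}}+\sigma_{u_s}-\sigma_{u_{s-1}+u_s}\big).$$
By linearity, all these neurons are free, and each summand vanishes on the training inputs.

Each summand is nonnegative, and it is positive where $(u_{s-1}^\top x)(u_s^\top x)<0$. Hence $g>0$ almost everywhere on $\{(u_0^\top x)(u_L^\top x)<0\}$, a set of probability at least $1-\varepsilon/2$. For large $A$, the function $f=z+Ag$ interpolates the data and has $\mathcal L(f)>1-\varepsilon$.

**Step 3: weights with small discrepancy.** All neurons $(a_j,u_j)$ of $f$ are free, including $e_1$. Rescale them to $(a_j/\lambda,\lambda u_j)$. Then $\Pi\Phi$ annihilates the output-weight columns of $J$, so
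$$\|\Pi\Phi J\|_F^2\le\lambda^{-2}\|a\|^2\sum_l\|x_l\|^2.$$
Fix $\lambda$ so that this is below $n\eta/3$.

In each summand of $g$, move the two vectors slightly into the interior of their common cone, and move their sum accordingly. Interpolation is preserved, and no training pre-activation is now zero. For a small enough move, $\mathcal L(f)>1-\varepsilon$ still holds, and the output-weight columns contribute less than $n\eta/3$.

Finally, append the idle neuron $(0,te_1)$. By Lemma 1(b), the discrepancy is at most $\eta$ for large $t$. ∎

### A.6. Proof of Theorem 4

Remove the neurons of $f^*$ that compute zero. Rescale the others so that $\|u_j\|=\sqrt d\,|a_j|$. Then
$$\sum_j(\|u_j\|^2+da_j^2)=2\sqrt d\,B.$$
Neuron $j$ gives $J$ one column in $\|u_j\|\mathcal G$ and $d$ columns in $|a_j|\mathcal G$.

For arbitrary clients, $m\Delta\le\|J\|_F^2/N$. The right side has expectation at most $Cm\sqrt d\,B$.

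For IID clients, take $z=\sigma_{e_1}$. All $\|z\|_i$ are positive almost surely, because $\gamma>0$. Fix $g\in\mathcal G$ and put $g'=g-(\mathbb Ezg/\mathbb Ez^2)z$. Since $\Pi\Phi z=0$, we have $\|\Pi\Phi g\|\le\|\Phi g'\|$. Since $\mathbb Ezg'=0$, we have $\mathbb E\langle z,g'\rangle_i^2\le Cm$.

The event $A_i=\{\|z\|_i^2<m\,\mathbb Ez^2/2\}$ has probability at most $e^{-cm}$, by the lower tail bound for sums of nonnegative variables. Hence
$$\mathbb E(\Phi g')_i^2\le\frac{2\,\mathbb E\langle z,g'\rangle_i^2}{m\,\mathbb Ez^2}+\mathbb E\big[\|g'\|_i^2\mathbf 1_{A_i}\big]\le C+Cme^{-cm/2}\le C.$$
Summing over clients and columns gives $\mathbb E\|\Pi\Phi J\|_F^2\le CN\sqrt d\,B$. Lemma 1(b) completes the proof. ∎
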